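# Network Security Game on Interdependent Targets: At which returns to effort does the battle become intractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker and a defender divide limited resources among $N$ targets. Each target is breached independently, according to the product-form or the proportion-form model of Xu and Lui. We drop the assumption that losses add up over targets. The loss is the weight of the failed services, and a service may be any monotone function of the breached set. We locate the point at which this game becomes intractable.

Let the efficiencies be power laws with exponents $a,b\le1$. Let minimal cut sets have at most $d_A$ targets and minimal path sets at most $d_D$. If $ad_A\le1$ and $bd_D\le1$, a pure Nash equilibrium (NE) exists, and a randomized algorithm finds an $\varepsilon$-NE with $\mathrm{poly}(N,1/\varepsilon)$ operations and evaluations of the loss. For all other fixed rational $a,b$ and fixed $d_A,d_D\ge2$, a pure NE can fail to exist, and the equilibrium loss is NP-hard to approximate within some additive constant. Moreover, once a player is above his threshold, it is NP-hard to tell whether he wins at least $1-\varepsilon$ or at most $\varepsilon$ of the total weight. This holds against an opponent who is below his own threshold, with parameters depending on $\varepsilon$. The positive results rest on a sharp log-convexity inequality for arbitrary monotone systems.

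## I. Introduction

Game theory is useful for planning security investments only when the equilibrium can be computed. Xu and Lui [1] gave a model in which it can. Two players with limited budgets compete on many parallel targets, and effort on each target has diminishing returns. Since the losses add up, the game is concave. It has a pure NE, which is found by a search over two shadow prices.

Three observations lead us beyond parallel targets. First, real losses depend on combinations of breaches. A replicated database survives the loss of one server, and an intrusion must pass every layer of protection. Second, such dependence creates increasing returns, because breaching one replica makes the next more valuable. This works against the diminishing returns on which concavity relies. Third, the known conditions for a pure NE concern special structures, or become more restrictive as the number of targets grows [2]–[6].

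We therefore ask two questions. *1) How fast must the returns on one target diminish for the game to stay concave on an arbitrary system? 2) Does efficient computation end at the same point as concavity?*

Both answers depend on one number for each player: his returns exponent times the size of his largest minimal winning set. The critical value is $1$, regardless of the number of targets and of how the services overlap. Our contributions are as follows.

- For every monotone system, we determine exactly the powers of the hazards in which its survival probability is log-convex (Theorem 1).
- When both players are at or below the threshold, we obtain a pure NE and a randomized polynomial-time additive approximation scheme. Efficiencies may differ across targets, and the system may be a black box (Theorem 2).
- For power-law efficiencies and size bounds $d_A,d_D\ge2$, we prove that the existence guarantee fails and approximation is NP-hard everywhere else (Theorem 3).
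- Arbitrarily close above the threshold, it is NP-hard to distinguish an almost complete victory from an almost complete defeat, if the opponent's parameters may depend on the error (Theorem 4).

Section II sets up the game. Sections III and IV treat the two sides of the threshold, and Section V gives the all-or-nothing hardness. Section VI discusses earlier work and Section VII concludes.

## II. Game Model and Basic Properties

### A. Motivation

A *minimal cut set* of a service is a minimal set of targets whose breach brings it down. A *minimal path set* is a minimal set of targets whose survival keeps it up. These are the *minimal winning sets* of the attacker and of the defender, respectively.

**Example 1 (parallel targets).** In [1], every service is a single target. All minimal winning sets have size one.

**Example 2 (quorums).** A service needs $k$ of its $r$ replicas. Its minimal path sets have size $k$ and its minimal cut sets have size $r-k+1$. Many such services may share servers in any pattern.

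**Example 3 (attack graphs).** A service falls when all targets on some attack path are breached. If the paths have at most $d$ targets, so do the minimal cut sets.

### B. Models

The attacker chooses $x\in\mathcal X=\{x\ge0:\sum_i x_i\le X_A\}$. The defender chooses $y\in\mathcal Y=\{y\ge0:\sum_i y_i\le Y_D\}$. Both budgets are positive and finite.

The efficiencies $f_i,g_i$ on target $i$ are continuous and strictly increasing, vanish at $0$, and are continuously differentiable on $(0,\infty)$. As in [1], the breaching probability takes one of two forms.

- *Product-form model:* $p_i=f_i(x_i)\tilde g_i(y_i)$, where $\tilde g_i=1-g_i$ and $f_i,g_i<1$.
- *Proportion-form model:* $p_i=\dfrac{f_i(x_i)}{f_i(x_i)+g_i(y_i)}$, with $p_i=1/2$ if $x_i=y_i=0$.

The breached set $S$ contains each $i$ independently with probability $p_i$. Service $j$ has weight $w_j\ge0$, with $\sum_jw_j=1$. It fails when $S\in\mathcal U_j$, where the family $\mathcal U_j$ is closed under taking supersets. The loss and its expectation are
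$$v(S)=\sum_jw_j\mathbf 1[S\in\mathcal U_j],\qquad F(x,y)=\mathbb E\,v(S).$$
With resource prices $c,\hat c\ge0$, the utilities are
$$U_A=F-c\sum_i x_i,\qquad U_D=-F-\hat c\sum_i y_i .$$
An $\varepsilon$-NE is a profile from which neither player can gain more than $\varepsilon$. The players' incentives are those of the zero-sum game in which the attacker maximizes
$$L(x,y)=F(x,y)-c\sum_i x_i+\hat c\sum_i y_i .$$

**Lemma 1.** *A mixed NE exists. All NEs give $L$ the same expectation $V$, and every $\varepsilon$-NE gives it an expectation within $\varepsilon$ of $V$. If $F$ is concave in $x$ and convex in $y$ on strictly positive allocations, a pure NE exists.*

We call $V$ the *value*. When $c=\hat c=0$, it is the equilibrium loss.

**Definition 1.** Numbers $a_i,b_i\in(0,1]$ are *returns exponents* of target $i$ if the following functions are concave:

- $(-\ln(1-f_i))^{1/a_i}$ and $(-\ln\tilde g_i)^{1/b_i}$, in the product-form model;
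- $f_i^{1/a_i}$ and $g_i^{1/b_i}$, in the proportion-form model.

**Definition 2.** The attacker is *subcritical* if he has returns exponents with $\sum_{i\in C}a_i\le1$ for every minimal cut set $C$ of every service. The defender is *subcritical* if he has returns exponents with $\sum_{i\in C}b_i\le1$ for every minimal path set $C$ of every service.

The basic examples are the two *power models*,
$$p_i=(1-e^{-x_i^a})\,e^{-y_i^b}\qquad\text{and}\qquad p_i=\frac{x_i^a}{x_i^a+y_i^b}. \tag{1}$$
They have returns exponents $a$ and $b$ on every target. They include Examples 4 and 5 of [1].

All proofs are in the supplement.

## III. Nash Equilibrium at or Below the Threshold

### A. A Convexity Inequality

Let $\mathcal U$ be a family of subsets of $\{1,\dots,N\}$ that is closed under supersets, with $\emptyset\notin\mathcal U$. Given hazards $t_i\ge0$, let $S$ contain each $i$ independently with probability $1-e^{-t_i}$. Put $Q(t)=\Pr[S\notin\mathcal U]$.

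**Theorem 1.** *For $a_1,\dots,a_N\in(0,1]$, the following are equivalent.*

*i) $\sum_{i\in C}a_i\le1$ for every minimal member $C$ of $\mathcal U$.*

*ii) $\ln Q(z_1^{a_1},\dots,z_N^{a_N})$ is convex in $z\in[0,\infty)^N$.*

*iii) $Q(z_1^{a_1},\dots,z_N^{a_N})$ is convex in $z\in[0,\infty)^N$.*

Condition i) tests each minimal set by itself. Their overlaps create no further obstacle, even if one target lies in exponentially many of them.

The next lemma connects the inequality to the game.

**Lemma 2.** *Let $a_i,b_i$ be returns exponents of target $i$. In both models, $(-\ln(1-p_i))^{1/a_i}$ is concave in $x_i$ for each $y_i>0$, and $(-\ln p_i)^{1/b_i}$ is concave in $y_i$ for each $x_i>0$.*

### B. Solving the NE

**Theorem 2.** *In either breaching model, the following hold.*

*i) If the attacker is subcritical, $F(\cdot,y)$ is concave for every strictly positive $y$. If the defender is subcritical, $F(x,\cdot)$ is convex for every strictly positive $x$.*

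*ii) If both are subcritical, a pure NE exists for all budgets and prices.*

*iii) If both are subcritical and $0<\varepsilon<1$, then with probability at least $9/10$ the algorithm of Fig. 1 returns a pure $\varepsilon$-NE and an estimate of $V$ within $\varepsilon$. It takes $O(N^3/\varepsilon^4)$ iterations. Each uses $O(N)$ evaluations of $v$, of the efficiencies and of their derivatives.*

> 1. If $cX_A>1$, lower $X_A$ to $1/c$. Do the same for the defender. Rescale so that both budgets are $1$.
> 2. Set $\eta=\varepsilon/16$. Restrict both players to allocations whose entries are at least $\eta/N$. Start from the uniform allocations.
> 3. Repeat $T=\Theta(N^3/\varepsilon^4)$ times:
>    - Draw $S$ at the current allocations and set $D_i=v(S\cup\{i\})-v(S\setminus\{i\})$.
>    - Move $x$ along $(D_i\,\partial p_i/\partial x_i-c)_i$ and $y$ along $(-D_i\,\partial p_i/\partial y_i-\hat c)_i$, with step size $\eta/\sqrt{N^3T}$.
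>    - Project both onto the restricted sets.
> 4. Return the average iterate, and estimate $L$ there by sampling.

*Fig. 1. Finding an $\varepsilon$-NE when both players are subcritical.*

**Remark 1.** The algorithm never lists cut sets and never computes $F$ exactly. Exact evaluation is #P-hard already for cut sets of size two, since it counts independent sets in a graph [11].

**Remark 2.** Xu and Lui call $\tilde g'/\tilde g$ the *relative ineffectiveness of defence* (RID), and use it to decide whether the attacker seeks or avoids valuable targets. The defender has returns exponent $1$ exactly when RID is nondecreasing. Parallel targets do not need this condition for convexity, but a service with two identical replicas does. Its failure probability is proportional to $\tilde g(y_1)\tilde g(y_2)$. Convexity between $(y,y')$ and $(y',y)$ then forces $\tilde g(\frac{y+y'}2)^2\le\tilde g(y)\tilde g(y')$.

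## IV. Nash Equilibrium Above the Threshold

A failure of concavity does not by itself rule out other algorithms. We now show that in the power models it does, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In computational statements, services are given by their minimal cut sets and all numerical inputs are rational.

**Theorem 3.** *Fix either power model, rational exponents $a,b\in(0,1]$, and integers $d_A,d_D\ge2$. Consider the games whose minimal cut sets have at most $d_A$ targets and whose minimal path sets have at most $d_D$.*

*i) If $ad_A\le1$ and $bd_D\le1$, every such game has a pure NE. The value can be approximated within $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.*

*ii) Otherwise, some such game has no pure NE. There is also a constant $\varepsilon_0>0$ such that approximating the value within $\varepsilon_0$ is NP-hard, even when $c=\hat c=0$.*

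Above the threshold, a service that requires $d$ targets acts as a switch: it pays to fund it at one particular level or not at all. The reduction couples these switches through services that can be won in two ways.

**Example 4.** If all minimal winning sets have size at most two, the problem is tractable for $a,b\le1/2$ and NP-hard as soon as either exponent exceeds $1/2$. In particular, the exponential and lottery efficiencies of [1], which have $a=b=1$, give an NP-hard problem once services depend on two targets.

## V. All-or-Nothing Hardness

One might hope that good approximations survive slightly above the threshold. The next theorem excludes this when the opponent's minimal winning sets may have large constant size.

**Theorem 4.** *Fix either power model and one of the two players, called $\mathcal P$. Fix an integer $d\ge2$, a rational exponent $\alpha\in(1/d,1]$ for $\mathcal P$, and constants $\varepsilon\in(0,1/2)$ and $\Gamma\ge1$. Then there is an exponent $\beta>0$ for the opponent for which the following problem is NP-hard.*

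*The input is a game with $c=\hat c=0$, in which the minimal winning sets of $\mathcal P$ have $d$ targets and the opponent is subcritical. The task is to distinguish two cases.*

*i) Some allocation of $\mathcal P$ wins expected weight at least $1-\varepsilon$ against every allocation of the opponent.*

*ii) Against the opponent's uniform allocation, $\mathcal P$ wins expected weight at most $\varepsilon$, even with $\Gamma$ times his budget.*

Thus, against subcritical opponents, the value has an additive approximation scheme at $\alpha=1/d$. For every fixed larger $\alpha$, it is NP-hard to improve by any constant on the error of the trivial estimate $1/2$.

**Remark 3.** The constant $\Gamma$ cannot be raised to $N^{1-1/(\alpha d)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If $\mathcal P$ has budget $B$, allow him all allocations $\xi$ with $\sum_i\xi_i^{\alpha d}\le B^{\alpha d}$. This set contains his original allocations. By Hölder's inequality, its members use at most $N^{1-1/(\alpha d)}B$ resources. In the variables $\xi_i^{\alpha d}$ his exponent is $1/d$, so Theorem 2 estimates the new value and separates the two cases.

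## VI. Related Work

Attack and defence of series and parallel systems was studied by Clark and Konrad [2] and Hausken [3]. Kovenock and Roberson [4] showed that the solution in [3] is not an equilibrium for a substantial range of parameters. Paarporn and Marden [8] survey interdependent contests as a research direction for Colonel Blotto games.

The closest existence results come from multi-battle Tullock contests. For $n$ identical battles, Fan, Kuang and Lu [5] give exponent bounds of order $1/n$ that guarantee a pure equilibrium throughout a class of prize rules and are sharp for that class. Kuang and Lu [7] study prizes that depend on the number of battles won. Theorem 2 allows arbitrary overlapping services and both breaching models, and its condition does not involve the number of targets. Kuang, Lu and Zhu [6] obtain a pure equilibrium under majority rule with fixed budgets for exponents up to $1$. Particular systems can therefore behave well above our threshold; Theorems 3 and 4 concern the worst case.

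H. Xu [9] and Wang and Shroff [10] relate the complexity of discrete security games to combinatorial optimization. Targets there are covered or uncovered, so there is no returns exponent to vary.

When breaches are rare, the failure probability of a service is approximately $\sum_C\prod_{i\in C}t_i$, summed over its minimal cut sets. For such polynomials, concavity under our condition follows term by term. The same threshold is familiar from nonnegative multilinear forms [12] and matrix norms [13]. Theorem 1 shows that it holds for the exact probability at all hazards.

Our proofs borrow several standard ideas. The proof of Theorem 1 uses the Margulis–Russo differentiation formula and is in the spirit of Ginibre's variance bound for hard-core gases [14]. The algorithm is the stochastic saddle-point method of [15]. The hardness proofs start from gap 3-colouring [16] and the 2-to-2 Games Theorem [17], [18]. Decoding large coordinates into short lists of labels is standard in hardness proofs for norm problems; see [19].

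## VII. Conclusion

We extended the multi-dimensional security game from parallel targets to arbitrary monotone services with independent breaches. If the returns exponents sum to at most one on every minimal winning set, a pure NE exists and an approximate one can be found by simulation. For power-law efficiencies and size bounds of at least two, this is also the exact boundary between additive approximation schemes and NP-hardness. Our results leave open the complexity when one player is above his threshold and all minimal winning sets of the other are single targets.

## References

[1] Y. Xu and J. C. S. Lui, "Multi-dimensional network security game: How do attacker and defender battle on parallel targets?" arXiv, 2022.

[2] D. J. Clark and K. A. Konrad, "Asymmetric conflict: Weakest link against best shot," *J. Conflict Resolution*, 2007.

[3] K. Hausken, "Strategic defense and attack for series and parallel reliability systems," *European J. Oper. Res.*, 2008.

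[4] D. Kovenock and B. Roberson, "Strategic defense and attack for series and parallel reliability systems: Comment," *Defence and Peace Economics*, 2012.

[5] S. Fan, Z. Kuang and J. Lu, "Generalized multidimensional contests with asymmetric players: Equilibrium and optimal prize design," arXiv:2602.21564.

[6] Z. Kuang, J. Lu and Y. Zhu, "Strategic prize allocation in team contests with pairwise battles: Equilibrium and optimal design," arXiv:2605.25349.

[7] Z. Kuang and J. Lu, "Equilibrium architecture in multi-battle contests with count-dependent prizes," arXiv:2609.02031.

[8] K. Paarporn and J. R. Marden, "Move over, Prisoner's Dilemma: Colonel Blotto has arrived," arXiv:2603.25979.

[9] H. Xu, "The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design," *ACM EC*, 2016.

[10] S. Wang and N. Shroff, "Security game with non-additive utilities and multiple attacker resources," arXiv:1701.08644.

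[11] L. G. Valiant, "The complexity of enumeration and reliability problems," *SIAM J. Comput.*, 1979.

[12] S. Friedland, S. Gaubert and L. Han, "Perron–Frobenius theorem for nonnegative multilinear forms and extensions," *Linear Algebra Appl.*, 2013.

[13] A. Bhaskara and A. Vijayaraghavan, "Approximating matrix $p$-norms," *SODA*, 2011.

[14] J. Ginibre, "Rigorous lower bound on the compressibility of a classical system," *Phys. Lett. A*, 1967.

[15] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[16] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, 2002.

[17] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra, "Towards a proof of the 2-to-1 games conjecture?" *STOC*, 2018.

[18] S. Khot, D. Minzer and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Ann. of Math.*, 2023.

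[19] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *SODA*, 2012.

[20] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. AMS*, 1952.

[21] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, 1965.

# Supplement: Proofs of Lemmas and Theorems

### Proof of Lemma 1

Let $x^\circ$ and $y^\circ$ spread the budgets uniformly. For $0<\eta<1$, put $\mathcal X_\eta=(1-\eta)\mathcal X+\eta x^\circ$, and define $\mathcal Y_\eta$ in the same way.

The function $L$ is continuous on the compact set $\mathcal X_\eta\times\mathcal Y_\eta$. It therefore has a mixed saddle point $(\mu_\eta,\nu_\eta)$ there [20], with some value $V_\eta$. If $F$ is concave–convex, the saddle point can be taken pure [21]. Choose a sequence $\eta\to0$ along which $V_\eta\to V$ and the strategies converge weakly to $\mu$ and $\nu$. Limits of pure strategies are pure.

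Fix $x\in\mathcal X$ and $s\in(0,1)$, and put $x^s=(1-s)x+sx^\circ$. For $\eta\le s$ we have $x^s\in\mathcal X_\eta$, so $L(x^s,\nu_\eta)\le V_\eta$. Since $x^s$ is strictly positive, $L(x^s,\cdot)$ is continuous on $\mathcal Y$. Hence $L(x^s,\nu)\le V$.

As $s\to0$, the probability $p_i(x_i^s,y_i)$ tends to $p_i(x_i,y_i)$. The only exception is $x_i=y_i=0$ in the proportion form, where the limit is $1$. Since $F$ is continuous and nondecreasing in the $p_i$, we get $\lim_sL(x^s,y)\ge L(x,y)$ for every $y$. Bounded convergence gives $L(x,\nu)\le V$.

Symmetrically, $L(\mu,y)\ge V$ for all $y$. So $(\mu,\nu)$ is an NE. In any $\varepsilon$-NE, the deviations to $\mu$ and to $\nu$ show that the expectation of $L$ lies within $\varepsilon$ of $V$. ∎

### Proof of Theorem 1

A log-convex function is convex, so ii) implies iii).

Assume iii), and suppose that a minimal member $C$ has $A=\sum_{i\in C}a_i>1$. Put $z_i=s$ on $C$ and $z_i=0$ elsewhere. Then
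$$Q=1-\prod_{i\in C}(1-e^{-s^{a_i}})=1-s^A(1+o(1)).$$
This function has derivative $0$ at $s=0$ and is smaller than $1$ for $s>0$, which contradicts convexity. So iii) implies i).

Now assume i). By continuity, it suffices to prove ii) for strictly positive $z$. Write $S+i$ for $S\cup\{i\}$.

*Step 1: derivatives.* For every set function $h$,
$$\frac{\partial}{\partial t_i}\mathbb E\,h(S)=e^{-t_i}\,\mathbb E[h(S+i)-h(S\setminus\{i\})]=\mathbb E[h(S+i)-h(S)]. \tag{2}$$
Take $h(S)=\mathbf 1[S\notin\mathcal U]$, and let $\mathbb E^*$ denote expectation conditional on $S\notin\mathcal U$. Define
$$B_i=\mathbf 1[S+i\in\mathcal U],\qquad K_{ij}=\mathbf 1[S+i\notin\mathcal U,\ S+j\notin\mathcal U,\ S+i+j\in\mathcal U].$$
Put $m_i=\mathbb E^*B_i$ and $\kappa_{ij}=\mathbb E^*K_{ij}$. The matrix $\kappa$ is symmetric and nonnegative, with zero diagonal.

If $S\notin\mathcal U$, then $h(S+i)=1-B_i$ and $h(S+i+j)=(1-B_i)(1-B_j)-K_{ij}$. Therefore
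$$h(S+i+j)-h(S+i)-h(S+j)+h(S)=B_iB_j-K_{ij},$$
including when $i=j$. If $S\in\mathcal U$, all four terms on the left vanish. Applying (2) once and twice gives
$$\partial_i\ln Q=-m_i,\qquad \partial_i\partial_j\ln Q=\operatorname{Cov}^*(B_i,B_j)-\kappa_{ij}. \tag{3}$$

*Step 2: bounding $\kappa$.* We claim that for every $i$,
$$\sum_ja_jt_j\kappa_{ij}\le(1-a_i)\,m_i. \tag{4}$$
If $K_{ij}(S)=1$, then $j\notin S$. The map $S\mapsto T=S+j$ is thus injective on these sets, and it multiplies probabilities by $e^{t_j}-1\ge t_j$. Every image satisfies
$$T\notin\mathcal U,\qquad T+i\in\mathcal U,\qquad j\in T,\qquad (T+i)\setminus\{j\}\notin\mathcal U. \tag{5}$$
Hence $t_jQ\kappa_{ij}$ is at most the probability that a set $T$, distributed as $S$, satisfies (5).

Fix $T$ with $T\notin\mathcal U$ and $T+i\in\mathcal U$, and choose a minimal member $C\subseteq T+i$. Then $i\in C$ and $i\notin T$. Every $j$ satisfying (5) lies in $C\setminus\{i\}$, because otherwise $(T+i)\setminus\{j\}$ would contain $C$. By i), the $a_j$ of these indices sum to at most $1-a_i$. The sets $T$ under consideration have total probability $Qm_i$. Summing over them proves (4).

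*Step 3: convexity.* Move $z$ along a line with velocity $\dot z$, and put $r_i=\dot z_i/z_i$. For $t_i=z_i^{a_i}$,
$$\dot t_i=a_it_ir_i,\qquad \ddot t_i=-a_i(1-a_i)t_ir_i^2 .$$
The covariance matrix in (3) is positive semidefinite, and $r_ir_j\le(r_i^2+r_j^2)/2$. The second derivative of $\ln Q$ along the line is therefore at least
$$\sum_ia_i(1-a_i)t_im_ir_i^2-\sum_{i,j}\kappa_{ij}a_it_ia_jt_jr_ir_j
\;\ge\;\sum_ia_it_ir_i^2\Big[(1-a_i)m_i-\sum_ja_jt_j\kappa_{ij}\Big].$$
By (4), this is nonnegative. ∎

### Proof of Lemma 2

Let $0<a\le1$, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. Then $z\mapsto\psi(z^a)^{1/a}$ is concave and nondecreasing. Indeed, $\psi$ is an infimum of affine functions $A+B\tau$ with $A,B\ge0$. Each function $(A+Bz^a)^{1/a}$ has the nonnegative, nonincreasing derivative $B(Az^{-a}+B)^{1/a-1}$.

Consequently, if $\tau(\cdot)^{1/a}$ is concave, so is $\psi(\tau(\cdot))^{1/a}$. It remains to write each hazard as $\psi(\tau)$, with $\tau$ as in Definition 1. We omit the index $i$.

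| Model | Hazard | $\tau$ | $\psi(\tau)$ |
|---|---|---|---|
| product | $-\ln(1-p)$ | $-\ln(1-f)$ | $-\ln(1-\tilde g+\tilde ge^{-\tau})$ |
| product | $-\ln p$ | $-\ln\tilde g$ | $\tau-\ln f$ |
| proportion | $-\ln(1-p)$ | $f$ | $\ln(1+\tau/g)$ |
| proportion | $-\ln p$ | $g$ | $\ln(1+\tau/f)$ |

With the other player's allocation fixed and positive, each $\psi$ has the required properties. ∎

### Proof of Theorem 2

i) Services that always fail or never fail only add a constant. Any other service survives with probability $Q(z_1^{a_1},\dots,z_N^{a_N})$, where $z_i=(-\ln(1-p_i))^{1/a_i}$. This expression is nonincreasing in $z$, and it is convex in $z$ by Theorem 1. By Lemma 2, each $z_i$ is concave in $x_i$. The survival probability is therefore convex in $x$, and $F$ is concave in $x$.

For the defender, apply the same argument to the set of unbreached targets. The service survives exactly when this set contains a minimal path set. The hazards are now $-\ln p_i$, and $Q$ is the failure probability.

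ii) This follows from i) and Lemma 1.

iii) Any allocation costing more than $1$ is worse than spending nothing. An approximate NE of the game obtained in line 1 is therefore one of the original game, with the same error. After line 1, the budgets are $1$ and $c,\hat c\le1$. The restricted sets are $\mathcal X_\eta$ and $\mathcal Y_\eta$.

We use the following result [15, Section 3]. Let a function be concave–convex on a product of compact convex sets of diameter at most $D$. Suppose unbiased estimates of its gradient have norm at most $M$. Run $T$ steps of projected stochastic ascent–descent with step size $\Theta(D/(M\sqrt T))$. Then the average iterate has expected duality gap $O(DM/\sqrt T)$.

The estimates in Fig. 1 are unbiased because $\mathbb E D_i=\partial F/\partial p_i$. By Lemma 2, $p_i$ is concave in $x_i$ and $1-p_i$ is concave in $y_i$. Both lie in $[0,1]$, so
$$0\le\partial p_i/\partial x_i\le1/x_i\le N/\eta,\qquad 0\le-\partial p_i/\partial y_i\le N/\eta .$$
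We may thus take $D=2$ and $M^2=2N^3/\eta^2$. By Markov's inequality, $T=O(N^3/\varepsilon^4)$ steps give an average $(\bar x,\bar y)$ whose gap on the restricted sets is at most $\varepsilon/4$, with probability at least $19/20$.

The function $L(\cdot,\bar y)$ is concave and varies by at most $2$ on $\mathcal X$. Hence
$$L((1-\eta)x+\eta x^\circ,\bar y)\ge L(x,\bar y)-2\eta\qquad\text{for all }x\in\mathcal X.$$
The corresponding bound holds for the defender. The gap on $\mathcal X\times\mathcal Y$ is thus at most $\varepsilon/4+4\eta=\varepsilon/2$.

So $(\bar x,\bar y)$ is an $\varepsilon/2$-NE, and $|L(\bar x,\bar y)-V|\le\varepsilon/2$. A further $O(1/\varepsilon^2)$ samples estimate $L(\bar x,\bar y)$ within $\varepsilon/2$ with probability at least $19/20$. ∎

### Notation for Theorems 3 and 4

Let player $\mathcal P$ have exponent $\alpha$ and size bound $d$, with $\alpha d>1$. Let his opponent $\mathcal O$ have exponent $\beta\in(0,1]$. Set $c=\hat c=0$.

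Let $q(\xi,\omega)$ be the probability that $\mathcal P$ wins a target on which he spends $\xi$ and $\mathcal O$ spends $\omega$. By (1), there are three cases.

- (A) Product form, $\mathcal P$ attacks: $q=(1-e^{-\xi^\alpha})e^{-\omega^\beta}$.
- (D) Product form, $\mathcal P$ defends: $q=(1-e^{-\xi^\alpha})+e^{-\xi^\alpha}e^{-\omega^\beta}$.
- (P) Proportion form: $q=\xi^\alpha/(\xi^\alpha+\omega^\beta)$, with $q(0,0)=1/2$.

In each case $q(\xi,\cdot)$ is nonincreasing and log-convex: its value at an average is at most the geometric mean of its values.

We specify a service by the minimal winning sets of $\mathcal P$. Those of $\mathcal O$ are the minimal sets that meet all of them. The probability that $\mathcal P$ wins a service is nondecreasing and $1$-Lipschitz in the winning probability of each target. Let $G$ be the expected weight won by $\mathcal P$, so that $G=F$ or $G=1-F$.

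### Proof of Theorem 3

Part i) follows from Theorem 2. The loss is evaluated from the lists of cut sets. The power functions and projections can be computed in polynomial time with exponentially small error, which does not affect the bounds.

For part ii), let $\mathcal P$ be a player whose inequality fails.

*Step 1: a switch.* In cases (A) and (P), put $\omega_0=1$, $q_0=q(\cdot,1)$ and $e_0=0$. In case (D), put $q_0(\xi)=1-e^{-\xi^\alpha}$ and $e_0=e^{-\omega_0^\beta}$, where $\omega_0$ is a large integer chosen later. In all cases,
$$q_0\le q(\cdot,\omega_0)\le q_0+e_0. \tag{6}$$

With $s=\xi^\alpha$, the elasticity $\xi q_0'/q_0$ equals $\alpha s/(e^s-1)$ or $\alpha/(1+s)$. It decreases strictly from $\alpha>1/d$ to $0$. Hence $q_0(\xi)^d/\xi$ has a unique maximizer $\xi_*>0$. Put $q_*=q_0(\xi_*)$ and
$$\Delta(\xi_1,\dots,\xi_d)=\frac{q_*^d}{d\,\xi_*}\sum_k\xi_k-\prod_kq_0(\xi_k).$$
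The AM–GM inequality and the choice of $\xi_*$ give
$$\prod_kq_0(\xi_k)\le\frac1d\sum_kq_0(\xi_k)^d\le\frac{q_*^d}{d\,\xi_*}\sum_k\xi_k .$$
Equality throughout requires the $\xi_k$ to be equal and to lie in $\{0,\xi_*\}$. So $\Delta\ge0$, and its only zeros are $\mathbf 0$ and $\xi_*\mathbf 1$. It is continuous and tends to infinity with $\sum_k\xi_k$.

*Step 2: a game without a pure NE.* Take two services of weight $1/2$ on disjoint sets of $d$ targets. Player $\mathcal P$ wins a service by winning all its targets. Give him budget $d\xi_*$, and give $\mathcal O$ budget $2d\omega_0$.

Suppose $(\xi,\omega)$ is a pure NE. Then $\omega$ minimizes $\sup_{\xi'}G(\xi',\cdot)$. This function is convex, nonincreasing, and invariant under a transitive group of permutations of the targets. So $\omega_0\mathbf 1$ is also a minimizer, and $(\xi,\omega_0\mathbf 1)$ is an NE.

In cases (A) and (P), Step 1 shows that a best response to $\omega_0\mathbf 1$ puts $\xi_*\mathbf 1$ on one service and nothing on the other. Then $\mathcal O$ gains by moving half of his resources on the empty service to the funded one. This is a contradiction.

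In case (D), let $\omega_0\to\infty$. By (6) and compactness, all best responses to $\omega_0\mathbf 1$ approach those same two allocations. At $\omega_0\mathbf 1$, the derivative $\partial G/\partial\omega_i$ is a common nonzero factor times
$$e^{-\xi_i^\alpha}\prod_{k\ne i}q(\xi_k,\omega_0),$$
where the product runs over the other targets of the same service. This tends to a positive number on one service and to $0$ on the other. For large $\omega_0$ the derivatives are unequal, so $\omega_0\mathbf 1$ is not a best response. This is again a contradiction.

*Step 3: the reduction.* We use the following result [16]. For some $\gamma_0>0$, it is NP-hard to decide whether a $5$-regular graph $H$ on $n$ vertices is $3$-colourable, or has at least $\gamma_0n$ monochromatic edges in every $3$-colouring.

Form a graph $J$ whose vertices are the pairs (vertex of $H$, colour). Join the three copies of each vertex to each other. Join equally coloured copies of adjacent vertices. Then $J$ is $7$-regular, with $3n$ vertices and $21n/2$ edges.

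For every vertex $u$ of $J$, create targets $(1,u),\dots,(d,u)$. Let $\theta\in(0,1)$ be a small rational constant. There are two kinds of services.

- For each $u$, a *vertex service* is won by $\mathcal P$ if he wins all $d$ targets of $u$. These services share weight $1-\theta$ equally.
- For each edge $uu'$ and each $k$, an *edge service* is won by $\mathcal P$ if he wins $(k,u)$ or $(k,u')$. These services share weight $\theta$ equally.

The minimal winning sets have size at most $d$ for $\mathcal P$ and at most $2$ for $\mathcal O$. The budgets are $nd\xi_*$ for $\mathcal P$ and $3nd\omega_0$ for $\mathcal O$. Put
$$V_1=\tfrac13\big[(1-\theta)q_*^d+2\theta q_*\big].$$

*Step 4: $H$ is $3$-colourable.* The three cyclic shifts of a proper colouring partition $J$ into three independent sets of size $n$. Let $\mathcal P$ choose one of them uniformly and spend $\xi_*$ on each of its targets.

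Fix any allocation $\omega$ of $\mathcal O$, and put $q_{k,u}=q(\xi_*,\omega_{k,u})$. Adjacent vertices lie in different sets and $J$ is regular. Hence $\mathcal P$ wins at least
$$\frac{1-\theta}3\,\operatorname{avg}_u\prod_kq_{k,u}+\frac{2\theta}3\,\operatorname{avg}_{k,u}q_{k,u}.$$
By log-convexity, monotonicity and (6), the geometric mean of all the $q_{k,u}$ is at least $q(\xi_*,\omega_0)\ge q_*$. By AM–GM, the displayed quantity is at least $V_1$.

*Step 5: every colouring of $H$ has at least $\gamma_0n$ monochromatic edges.* Let $\mathcal O$ play $\omega_0\mathbf 1$, and fix any allocation of $\mathcal P$. We compute with $q_0$. By (6), this underestimates $G$ by at most $de_0$.

Let $0<\eta<\xi_*/2$. Call $u$ *on* if its allocation is at sup-distance less than $\eta$ from $\xi_*\mathbf 1$. Call it *off* if the same holds for $\mathbf 0$, and *bad* otherwise. By Step 1, there is $\gamma(\eta)>0$ with $\Delta\ge\gamma(\eta)$ at every bad vertex.

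Let $\sigma$ and $\rho$ be the fractions of vertices that are on and bad. Let $\phi$ be the fraction of edges with both ends on. Below, $o(1)$ tends to $0$ with $\eta$, uniformly in $H$ and in the allocation.

The budget gives $\sigma\le1/3+o(1)$. With the definition of $\Delta$, it also bounds the average winning probability of the vertex services by
$$q_*^d/3-\gamma(\eta)\rho. \tag{7}$$
At most a fraction $2\rho$ of the edges touch a bad vertex. So the average for the edge services is at most
$$2\rho+2\sigma q_*-q_*^2\phi+o(1). \tag{8}$$

To bound $\phi$, let $n_0$ vertices of $H$ have no copy that is on, and let $E$ edges of $J$ have both ends on. Counting edges between copies of the same vertex gives
$$E\ge3\sigma n-(n-n_0).$$
Now colour each vertex of $H$ by a copy that is on, and arbitrarily if there is none. The monochromatic edges give
$$E\ge\gamma_0n-5n_0.$$
Adding five times the first inequality to the second, and using $E=21n\phi/2$, we obtain
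$$63\,\phi\ge\gamma_0-5(1-3\sigma).$$
Thus either $\phi\ge\gamma_0/126$ or $\sigma\le1/3-\gamma_0/30$. In both cases,
$$2\sigma q_*-q_*^2\phi\le2q_*/3-q_*^2\gamma_0/126+o(1).$$

Put $\gamma_1=q_*^2\gamma_0/252$. Fix $\eta$ so small that (8) is at most $2q_*/3-\gamma_1+2\rho$. Then fix $\theta$ with $2\theta\le(1-\theta)\gamma(\eta)$. Combining (7) and (8) gives
$$G\le V_1-\theta\gamma_1+de_0.$$
In case (D), choose $\omega_0$ so that $de_0\le\theta\gamma_1/3$.

Finally, replace $\xi_*$ in the budget and in the strategy of Step 4 by a slightly smaller rational constant. This lowers the guarantee of Step 4 by at most $\theta\gamma_1/3$ and preserves the bound of Step 5. The values in the two cases are then separated by a fixed gap of $\theta\gamma_1/3$. We may take $\varepsilon_0=\theta\gamma_1/7$. ∎

### Proof of Theorem 4

A *2-to-2 game* consists of a loopless multigraph, a rational probability distribution on its edges, and a set of $R$ labels. Each edge has a set of allowed label pairs, in which each label of either endpoint occurs at most twice. The *optimum* is the largest probability, over all labellings, that a random edge receives an allowed pair.

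The 2-to-2 Games Theorem [17], [18] states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish optimum at least $1-\delta$ from optimum at most $\delta$.

Orient a random edge uniformly, and let $\pi$ be the distribution of either endpoint. We may assume that the graph has $n$ vertices and
$$\pi(u)\le2/n\quad\text{for every }u. \tag{9}$$
Indeed, if it has $n'$ vertices, replace each $u$ by $\lceil n'\pi(u)\rceil$ copies, and split every edge evenly among the pairs of copies. There are now at most $2n'$ vertices, each of probability at most $1/n'$. The optimum does not fall, since copies can inherit labels. It does not rise, since each original vertex can take the label of a random copy.

*Step 1: constants.* Choose the following in order.

1. Put $\eta=\varepsilon/(4d)$. Take an integer $K$ with $K^\alpha\ge2/\eta$, and put $\Lambda=\Gamma K/\eta$.
2. Take $\tau>0$ with $2^{d-1}\Lambda\,(\tau\Lambda^{d-1})^{\alpha-1/d}\le\varepsilon/8$. This is possible because $\alpha>1/d$.
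3. Take $0<\delta\le\eta$ with $\delta(2\Lambda/\tau)^2\le\varepsilon/8$. Let $R$ be the corresponding number of labels.
4. Take a rational $\beta\in(0,1/(dR)]$ with $(R/\eta)^\beta\le2$.

There is then a rational $\omega_0>0$ such that
$$q(K,\omega)\ge1-\eta\quad\text{for all }\omega\le\omega_0R/\eta, \tag{10}$$
$$q(\xi,\omega_0)\le\xi^\alpha+\eta/R\quad\text{for all }\xi\ge0. \tag{11}$$
In case (A), take $\omega_0$ with $(\omega_0R/\eta)^\beta\le\eta/2$. In case (D), take it with $e^{-\omega_0^\beta}\le\eta/R$. In these two cases, the bounds follow from $1-e^{-\xi^\alpha}\le\xi^\alpha$ and $e^{-K^\alpha}\le\eta/2$. In case (P), take $\omega_0=1$. Then $q(\xi,1)\le\xi^\alpha$, and the left side of (10) is at least $K^\alpha/(K^\alpha+2)\ge1-\eta$.

*Step 2: the game.* Create a target $(k,u,l)$ for each $k\in\{1,\dots,d\}$, each vertex $u$ and each label $l$. The $R$ targets with the same $(k,u)$ form a *block*. Give $\mathcal P$ budget $Kdn$ and $\mathcal O$ budget $\omega_0dnR$.

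Draw a random *star* as follows. Choose $u_1\sim\pi$. For $k=2,\dots,d$, independently choose a random oriented edge conditioned to start at $u_1$, and call its end $u_k$. Each of these edges has the original distribution, and each $u_k$ has distribution $\pi$.

Every star is a service, with weight equal to its probability. Its minimal winning sets for $\mathcal P$ are
$$\{(1,u_1,l_1),\dots,(d,u_d,l_d)\},$$
where $(l_1,l_k)$ is allowed on the edge chosen for $k$, for all $k\ge2$. These sets have exactly $d$ targets, even if some vertices coincide. Each target belongs to at most $2^{d-1}$ of them within one service.

A service involves only $dR$ targets, so $\mathcal O$ is subcritical. Since $d$ and $R$ are constants, the construction takes polynomial time.

*Step 3: optimum at least $1-\delta$.* Take an optimal labelling $l(\cdot)$, and let $\mathcal P$ spend $K$ on each target $(k,u,l(u))$.

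Whatever $\mathcal O$ does, he spends more than $\omega_0R/\eta$ on at most $\eta dn$ targets. By (9), the $d$ funded targets of a random star include such a target with probability at most $2d\eta$. The star has an unsatisfied edge with probability at most $d\delta$. If neither event occurs, (10) shows that $\mathcal P$ wins the service with probability at least $1-d\eta$. Hence
$$G\ge1-2d\eta-d\delta-d\eta\ge1-\varepsilon .$$

*Step 4: optimum at most $\delta$.* Let $\mathcal O$ play $\omega_0\mathbf 1$. Let $\xi$ be any allocation of total at most $\Gamma Kdn$. By (11), the Lipschitz property and the union bound, $\mathcal P$ wins a given service with probability at most
$$d\eta+\sum_C\prod_{i\in C}\xi_i^\alpha, \tag{12}$$
where $C$ runs over his minimal winning sets for that service.

Call a block *heavy* if it receives more than $\Lambda$ in total. There are at most $\eta dn$ heavy blocks. By (9), a random star uses one with probability at most $2d\eta=\varepsilon/2$.

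Give vertex $u$ the list of all labels $l$ such that, for some $k\in\{1,2\}$, the block $(k,u)$ is not heavy and $\xi_{k,u,l}\ge\tau$. Each list has at most $2\Lambda/\tau$ labels. Call an edge *matched* if the lists of its endpoints contain an allowed pair.

Label the vertices independently and uniformly from their lists, and arbitrarily if a list is empty. This satisfies each matched edge with probability at least $(\tau/(2\Lambda))^2$. Since the optimum is at most $\delta$, the first edge of a random star is matched with probability at most $\delta(2\Lambda/\tau)^2\le\varepsilon/8$.

Consider a star that uses no heavy block and whose first edge is not matched. Every $C$ in (12) then contains a target with $\xi_i<\tau$, and its other targets have $\xi_i\le\Lambda$. By AM–GM,
$$\prod_{i\in C}\xi_i^\alpha\le(\tau\Lambda^{d-1})^{\alpha-1/d}\prod_{i\in C}\xi_i^{1/d}\le(\tau\Lambda^{d-1})^{\alpha-1/d}\,\frac1d\sum_{i\in C}\xi_i .$$
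The star's targets receive at most $d\Lambda$ in total, and each lies in at most $2^{d-1}$ sets $C$. The sum in (12) is therefore at most
$$2^{d-1}\Lambda\,(\tau\Lambda^{d-1})^{\alpha-1/d}\le\varepsilon/8.$$
So $\mathcal P$ wins such a service with probability at most $\varepsilon/4+\varepsilon/8$. The remaining services have total weight at most $\varepsilon/2+\varepsilon/8$. Therefore $G\le\varepsilon$. ∎
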